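# Interior point methods for state constrained elliptic problems with general control operators: sharp orders of convergence in three dimensions and parameter adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the control operator governs the accuracy of discretized interior point methods for linear-quadratic elliptic problems with a unilateral state constraint. The setting is the Dirichlet problem with smooth coefficients on a convex polyhedron in $\mathbb R^3$, a Slater point, and linear elements on quasi-uniform meshes. For a control operator $B$ with values in $L^2(\Omega)$, the worst-case order of the control error for small barrier parameter is, up to logarithms, $1/4$ in general and $1/2$ if $BB^*$ is bounded on $L^\infty$. It is $2/3$ if $BB^*$ also preserves positivity, and $1$ if moreover the discrete Green's function is uniformly positive near its pole. Examples for the Laplacian attain all four exponents, the first and third along subsequences of meshes. The last two bounds cover control on an arbitrary measurable subset, where the multiplier can be a Dirac measure. We also obtain order $1/2$, up to a logarithm, for control on an unfitted interior Lipschitz surface.

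**Keywords** State constraints · Control operator · Interior point method · Sharp error estimates · Discrete Green's function

## 1 Introduction and basic results

Let $\Omega\subset\mathbb R^3$ be a bounded convex polyhedron. We study the discretization of

$$\min_{w\in U}J(w)=\frac12\int_\Omega|Sw-y_0|^2+\frac\alpha2\|w\|_U^2\quad\text{subject to }Sw\le\overline y\ \text{ a.e. in }\Omega. \tag{1.1}$$

The data are $\alpha>0$, $y_0\in L^2(\Omega)$, $\overline y\in W^{2,\infty}(\Omega)$ and a Hilbert space $U$. Let $A=-\sum\partial_j(a_{ij}\partial_i)$ be uniformly elliptic with $a_{ij}=a_{ji}\in C^\infty(\overline\Omega)$. We write $a(\cdot,\cdot)$ for its bilinear form and $\mathcal G$ for its inverse under homogeneous Dirichlet conditions. The control acts through a finite Borel measure $\sigma\ge0$ on $\Omega$ and a bounded linear operator $B:U\to L^2(\sigma)$:

$$Sw:=\mathcal G\big((Bw)\,\sigma\big),\qquad T:=BB^*:L^2(\sigma)\to L^2(\sigma).$$

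Open balls are denoted by $\mathcal B_r(x)$, and $\mathcal B_r:=\mathcal B_r(0)$.

**Assumption 1.1** There is $\gamma\in(0,1]$ with $\sigma(\mathcal B_r(x))\le Cr^{1+2\gamma}$ for all balls. Outside a compact set $K_0\subset\Omega$ the measure $\sigma$ has a bounded density.

The main case is Lebesgue measure, $\sigma=dx$, for which we always take $\gamma=1$. Under Assumption 1.1 the potential $\mathcal G\sigma$ is bounded. Schur's test then shows that $f\mapsto f\sigma$ maps $L^2(\sigma)$ boundedly into $H^{-1}(\Omega)$, so $S:U\to H^1_0(\Omega)$ is bounded. States may be unbounded.

**Assumption 1.2** There are $\hat u\in U$ and $\tau>0$ with $S\hat u\le\overline y-\tau$. Unless $\sigma=dx$, we also require $B\hat u\in L^\infty(\sigma)$.

Both assumptions are in force throughout. They imply that $\overline y\ge\tau$ on $\partial\Omega$ and that (1.1) has a unique solution $u$.

Fix a quasi-uniform family of conforming tetrahedral meshes with maximal diameter $h\to0$, and put $\ell:=|\log h|$. Let $V_h\subset H_0^1(\Omega)$ be the space of linear elements, with interior nodes $x_i$ and nodal basis $\varphi_i$. Replacing $\mathcal G$ by its Galerkin approximation $\mathcal G_h$ defines $S_h$ and $J_h$. As in [10], the control is left undiscretized. Following Hinze and Schiela [11], we fix an order $k\ge1$ and evaluate the barrier by the trapezoidal rule:

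$$\min_{w\in U}\ J_h(w)+\sum_i c_i\,b_\mu\big(\overline y(x_i)-S_hw(x_i)\big),\qquad c_i:=\int_\Omega\varphi_i. \tag{1.2}$$

For $\mu>0$ the function $b_\mu$ satisfies $b_\mu'(z)=-(\mu/z)^k$ for $z>0$ and equals $+\infty$ for $z\le0$. For $\mu=0$ it is the indicator function of $[0,\infty)$ in the sense of convex analysis. The solution of (1.2) is denoted by $u_h^\mu$.

In a framework that admits other domains and boundary conditions, [11] bounds $\|u-u_h^\mu\|_U$ by $C(\sqrt\mu+h^\beta)$ and derives the coupling $\mu\sim h^{2\beta}$. In three dimensions it obtains $\beta=1/4$ for every bounded $B:U\to L^2(\Omega)$. It obtains $\beta=1/2-\epsilon$ if the continuous and discrete sources are bounded in $W^{1,q}$ for all $q<3/2$, and $\beta=1$ up to a logarithm if they are bounded in $L^\infty$. The last condition is a hypothesis on the unknown solutions. This leaves two questions. Are the lower orders real? Which property of $B$ guarantees first order?

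The relevant property turns out to be a sign condition.

**Assumption 1.3** The operator $T$ maps nonnegative functions to nonnegative functions, and $T1\in L^\infty(\sigma)$.

*Example 1.4* Assumptions 1.1 and 1.3 hold in the following cases.

(i) Control on a measurable set $\omega\subset\Omega$: $\sigma=dx$, $U=L^2(\omega)$, and $B$ is extension by zero. Equivalently, $\sigma=dx|_\omega$ and $B=\mathrm{Id}$.

(ii) Control on a compact Lipschitz surface in $\Omega$: $\sigma$ is surface measure, $B=\mathrm{Id}$ and $\gamma=1/2$. As for three-dimensional boundary control, which [11] has to exclude, $S$ does not map into $L^\infty$.

(iii) Finitely many nonnegative bounded input fields: $\sigma=dx$, $U=\mathbb R^n$ and $Bw=\sum w_if_i$.

(iv) Controls in $L^2(\Omega)$ that are constant on the cells of an arbitrary finite measurable partition. Here $T$ takes cell averages.

Let $G^x$ be the Green's function with pole $x$. Its discrete counterpart $G_h^x\in V_h$ is defined by $a(G_h^x,v)=v(x)$ for all $v\in V_h$.

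**Definition 1.5** The mesh family is *Green positive* if for every compact $K\subset\Omega$ and every $R>0$ there is $c>0$ such that, for small $h$,
$$G_h^x(\xi)\ge c/h\qquad\text{for }x\in K,\ |\xi-x|\le Rh.$$
It is *Green negative* if there are $c,R>0$ such that, for small $h$, every ball of radius $Rh$ in $\Omega$ contains a node $x$ and a point $\xi$ with $G_h^x(\xi)\le-c/h$.

A family is Green positive if its stiffness matrices have nonpositive off-diagonal entries (Corollary 2.2). This includes nonobtuse meshes for the Laplacian.

**Theorem 1.6** *There are $C,h_0>0$ such that*
$$\|u-u_h^\mu\|_U\le C\big(\sqrt\mu+(h^\gamma\ell)^\beta\big)\qquad\text{for }h\le h_0,\ 0\le\mu\le1, \tag{1.3}$$
*in each of the following cases.*

*(a) $\sigma=dx$, with $\beta=1/4$.*

*(b) $\sigma=dx$ and $T$ is bounded on $L^\infty(\Omega)$, with $\beta=1/2$.*

*(c) Assumption 1.3 holds, with $\beta=2\gamma/(1+2\gamma)$. For $\sigma=dx$ this is $\beta=2/3$.*

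*(d) Assumption 1.3 holds and the family is Green positive, with $\beta=1$.*

*(e) $U=L^2(\sigma)$, $B=\mathrm{Id}$, and $\sigma(\mathcal B_r(\xi))\ge cr^{1+2\gamma}$ for $\xi\in\operatorname{supp}\sigma$ and $r\le1$, with $\beta=1$.*

Part (e) needs no sign condition on the mesh. Up to a logarithm it gives order $1$ for a Lipschitz control subdomain and order $1/2$ in Example 1.4(ii). The mesh need not resolve the control set, and the active set is arbitrary. In case (c), the value $\beta=1$ is recovered by applying the barrier to local means (Corollary 4.6).

For $\sigma=dx$ none of the exponents in (a)–(d) can be increased.

**Theorem 1.7** *Let $A=-\Delta$ and $\sigma=dx$, and let the mesh family be given. For each statement below there are $c>0$ and a problem (1.1) satisfying Assumption 1.2, with $\overline y$ a quadratic polynomial, for which the statement holds.*

*(a) $U=\mathbb R^2$, and $\|u-u_h^\mu\|_U\ge ch^{1/4}/\ell$ along a sequence $h\to0$, for all $0\le\mu\le ch^{1/2}/\ell^2$.*

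*(b) $T$ is bounded on $L^\infty(\Omega)$, and $\|u-u_h^\mu\|_U\ge ch^{1/2}$ for all small $h$ and all $\mu\in[0,1]$.*

*(c) Provided the family is Green negative: the control acts on an open set as in Example 1.4(i), and $\|u-u_h^\mu\|_U\ge ch^{2/3}/\ell$ along a sequence $h\to0$, for all $0\le\mu\le ch^{4/3}/\ell^2$.*

*(d) The control acts on an open set as in Example 1.4(i), and $\|u-u_h^\mu\|_U\ge ch$ for all small $h$ and all $\mu\in[0,1]$.*

*Green negative quasi-uniform families exist on a suitable parallelepiped.*

Thus a single control problem can converge with order $1$ on Green positive meshes and with order only $2/3$ on other quasi-uniform meshes. We make no claim of sharpness for $\gamma<1$ or within the class (e).

Theorem 1.6(a) is [11, Corollary 4.2], and (b) is a variant of [11, Corollary 4.4]. They are included to complete the picture. To our knowledge, (c)–(e) in this generality and Theorem 1.7 are new.

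Section 2 prepares the regularized problems, and Sect. 3 contains the error analysis. Theorem 1.6 is proved in Sect. 4, the coupling of $\mu$ and $h$ is discussed in Sect. 5, and Sect. 6 proves Theorem 1.7.

We close with some related work. For control on all of $\Omega$, the order $1/2-\epsilon$ in three dimensions is due to Deckelnick and Hinze [5] and Meyer [13]. Rösch and Steinig [15] reached $3/4$, and Casas, Mateos and Vexler [4] reached $h|\log h|$. Brenner and Sung [2] treat the problem as a fourth order variational inequality. These first order results rest on the fact that the multiplier lies in $H^{-1}$. That fails under Assumption 1.3: in Theorem 1.7(c) and (d) the multiplier is a Dirac measure and $u$ is unbounded.

We use instead a mean value inequality at contact points, an idea that goes back to work on the biharmonic obstacle problem [3, 7]. Lemma 4.4 is modelled on the Calderón–Zygmund decomposition. That a quadratic contact can turn a state perturbation into a control perturbation of square root size is known for finite dimensional controls [12, 18], and we exploit this in Sect. 6.1. Negative values of discrete Green's functions are studied in [6] in the plane and in [14] in three dimensions.

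## 2 The regularized problems

Constants $c,C>0$ never depend on $h$, on $\mu\in[0,1]$, or on the penalty parameter $n$ introduced below. The mesh size is always assumed small.

### 2.1 Green's functions

We use the following known facts. By [9],
$$0<G^x(\xi)\le\frac C{|x-\xi|}\ \text{ in }\Omega,\qquad G^x(\xi)\ge\frac c{|x-\xi|}\ \text{ for }x,\xi\text{ in a compact subset}. \tag{2.1}$$
Convexity gives $H^2$-regularity [8], and therefore [1]
$$\begin{gathered}\|(\mathcal G-\mathcal G_h)f\|_{L^2}\le C\min\{h\|f\|_{H^{-1}},\,h^2\|f\|_{L^2}\},\\ \|(\mathcal G-\mathcal G_h)f\|_{L^\infty}\le Ch^{1/2}\|f\|_{L^2}.\end{gathered} \tag{2.2}$$
The inverse estimate $\|v\|_{L^\infty}\le Ch^{-1/2}\|v\|_{L^6}$ on $V_h$ and Sobolev's inequality give
$$|G_h^x|\le C/h. \tag{2.3}$$

We also need the interior estimate of Schatz and Wahlbin [16], [17, Theorem 1.1]. Let $\mathcal B_{2r}(x)$ lie in a fixed compact subset of $\Omega$, with $r/h$ sufficiently large. Suppose that $v_h\in V_h$ and $a(v-v_h,\chi)=0$ for all $\chi\in V_h$ supported in $\mathcal B_r(x)$. Then
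$$|(v-v_h)(x)|\le Ch^2\log(r/h)\,\|D^2v\|_{L^\infty(\mathcal B_{2r}(x))}+Cr^{-3/2}\|v-v_h\|_{L^2(\mathcal B_r(x))}. \tag{2.4}$$

Put $e^x:=G^x-G_h^x$ and $E:=S-S_h$, so that $Ew(x)=\int e^x\,Bw\,d\sigma$.

**Lemma 2.1** *Let $K\subset\Omega$ be compact and $r_0>0$. There is $R\ge2$ such that for $x,\xi\in K$ and $r=|x-\xi|$,*
$$|e^x(\xi)|\le\min\{\tfrac14G^x(\xi),\ Ch^2\ell r^{-3}\}\qquad\text{if }r\ge Rh, \tag{2.5}$$
$$|e^x(\xi)|\le C\min\{r^{-1},h^2\ell r^{-3}\},\qquad|G_h^x(\xi)|\le C/(r+h), \tag{2.6}$$
$$\|e^x\|_{L^2(\Omega\setminus\mathcal B_{r_0}(x))}\le Ch^2\ell,\qquad\|e^x\|_{L^\infty(\Omega\setminus\mathcal B_{r_0}(x))}\le Ch^{1/2}\ell. \tag{2.7}$$

*Proof* Let $r/h$ be large and $\varrho=c_Kr$, with $c_K\le1/8$ so small that $\mathcal B_{8\varrho}(x)$ and $\mathcal B_{8\varrho}(\xi)$ lie in $\Omega$. Let $f$ be supported in $\mathcal B_\varrho(\xi)$ with $\|f\|_{L^2}=1$. On $\mathcal B_{4\varrho}(x)$ the function $\mathcal Gf$ is $A$-harmonic and bounded by $Cr^{1/2}$. Hence $|D^2\mathcal Gf|\le Cr^{-3/2}$ on $\mathcal B_{2\varrho}(x)$. Since $\int e^xf=(\mathcal Gf-\mathcal G_hf)(x)$, estimates (2.4) and (2.2) yield
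$$\|e^x\|_{L^2(\mathcal B_\varrho(\xi))}\le Ch^2r^{-3/2}\log(r/h).$$
Now apply (2.4) at $\xi$ to $G^x$, whose second derivatives are $O(r^{-3})$ there. This gives $|e^x(\xi)|\le Ch^2r^{-3}\log(r/h)$, which implies (2.5) for large $R$. Together with (2.1) and (2.3) it also gives (2.6).

The same duality argument, with $f$ supported outside $\mathcal B_{r_0}(x)$, proves the first bound in (2.7). Away from $x$, the function $G^x$ is bounded in $H^2$ up to the boundary. The second bound therefore follows from the first, used with $r_0/2$, by interpolation and an inverse estimate. □

**Corollary 2.2** *If $a(\varphi_i,\varphi_j)\le0$ for $i\ne j$, the family is Green positive.*

*Proof* Apply Lemma 2.1 on a neighbourhood of the given compact set, and let $R'\ge R$. Consider the nodes in $\mathcal B_{(R'+1)h}(x)$. At their neighbours outside this ball, $G_h^x\ge\frac34G^x\ge c/h$. At the nodes themselves, $a(G_h^x-c/h,\varphi_i)=\varphi_i(x)\ge0$. The corresponding block of the stiffness matrix is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. Hence $G_h^x\ge c/h$ at these nodes, and thus on $\mathcal B_{R'h}(x)$. □

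Let $\sigma_1:=\sigma+dx$. Summation over dyadic annuli gives, with $r=|x-\cdot|$,
$$\int_{\mathcal B_t(x)}\frac{d\sigma_1}r\le Ct^{2\gamma}\quad(t>0),\qquad\int\min\Big\{\frac1r,\frac{t^2}{r^3}\Big\}d\sigma_1\le Ct^{2\gamma}|\log t|\quad(0<t\le\tfrac12). \tag{2.8}$$

**Lemma 2.3** *For every $\rho>0$ there is a compact set $K$ with $K_0\subset K\subset\Omega$ such that, for $\|w\|_U\le\rho$,*
$$Sw\le\overline y-\tau/2\quad\text{and}\quad|Ew|\le Ch^{1/2}\ell\qquad\text{in }\Omega\setminus K.$$

*Proof* Split $(Bw)\sigma$ into a measure of bounded mass on $K_0$ and a function bounded in $L^2(\Omega)$. Both potentials vanish on $\partial\Omega$. Near $\partial\Omega$ they are bounded in $H^2$, hence in $C^{1/2}$. This gives the first claim. The second follows from (2.7), the symmetry $e^x(\xi)=e^\xi(x)$, and (2.2). □

The norms of $\hat u$ and of all comparison controls used below are bounded in terms of the data. We choose $\rho$ above this bound, fix $K$, and fix a compact neighbourhood $K'\subset\Omega$ of $K$. In Sects. 3 and 4, $R$ is the constant of Lemma 2.1 for a neighbourhood of $K'$. With
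$$\varepsilon:=h^{2\gamma}\ell^2,$$
estimates (2.6)–(2.8) give
$$\int|e^x|\,d\sigma\le C\varepsilon,\qquad\|e^x1_{\Omega\setminus K'}\|_{L^2(\sigma)}\le Ch^2\ell\qquad(x\in K). \tag{2.9}$$
By Lemma 2.3 and either (2.9) or (2.2), we have $S_h\hat u\le\overline y-\tau/2$.

### 2.2 Optimality conditions

**Lemma 2.4** *Problem (1.2) has a unique solution. There is a measure $\lambda_h^\mu\ge0$ on the nodes such that*
$$(J_h'(u_h^\mu),w)_U+\langle\lambda_h^\mu,S_hw\rangle=0\qquad\text{for all }w\in U, \tag{2.10}$$
$$\|u_h^\mu\|_U+\|\lambda_h^\mu\|_{\mathcal M}\le C,\qquad0\le\langle\lambda_h^\mu,\overline y-S_hu_h^\mu\rangle\le C\mu. \tag{2.11}$$

*Proof* The functional is strongly convex, lower semicontinuous and finite at $\hat u$. Let $z_h=\overline y-S_hu_h^\mu$. For $\mu=0$ take the Karush–Kuhn–Tucker multiplier. For $\mu>0$ take $\lambda_h^\mu=\sum c_i(\mu/z_h(x_i))^k\delta_{x_i}$. By complementarity or by Hölder's inequality,
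$$\langle\lambda_h^\mu,z_h\rangle\le\mu|\Omega|^{1/k}\|\lambda_h^\mu\|_{\mathcal M}^{1-1/k}.$$
Convexity of $J_h$ and (2.10) with $w=\hat u-u_h^\mu$ give
$$J_h(u_h^\mu)+\tfrac\tau2\|\lambda_h^\mu\|_{\mathcal M}\le J_h(\hat u)+\langle\lambda_h^\mu,z_h\rangle.$$
These two inequalities imply (2.11). □

Since $S$ need not map into continuous functions, we approach (1.1) through a penalty, which serves only in the proofs. Let $u_n$ minimize $J(w)+\frac n2\|(Sw-\overline y)_+\|_{L^2}^2$, and put $\lambda_n:=n(Su_n-\overline y)_+$. Then
$$J'(u_n)+S^*\lambda_n=0,\qquad S^*=B^*\mathcal G\ \text{ on }L^2(\Omega). \tag{2.12}$$
The penalized minimum is at most $J(u)$, so weak limits of $u_n$ are feasible and optimal. Strong convexity then gives $u_n\to u$ in $U$. By Lemma 2.3, $\lambda_n$ vanishes outside $K$. Moreover,
$$\tau\|\lambda_n\|_{L^1}\le\int\lambda_n(Su_n-S\hat u)=(J'(u_n),\hat u-u_n)_U\le J(\hat u).$$
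We abbreviate
$$\tilde u:=u_n,\qquad\lambda:=\lambda_n,\qquad p:=\mathcal G\lambda\ge0,\qquad q:=\mathcal G(S\tilde u-y_0),\qquad\eta_n:=\|(S\tilde u-\overline y)_+\|_{L^\infty}.$$
Then $\alpha\tilde u=-B^*(p+q)$ and $\|q\|_{L^\infty}\le C$.

## 3 Error analysis for the barrier problem

### 3.1 A basic estimate

The following estimate requires no regularity of the discrete solution. Away from the support of $\lambda$, it involves the maximum norm error from one side only.

**Theorem 3.1** *Let $\|w\|_U\le\rho$ and $\int\lambda(\overline y-Sw)\le0$. Then*
$$\|\tilde u-u_h^\mu\|_U^2\le C\Big(\mu+h^2+\|w-\tilde u\|_U^2+\max_K(S_hw-\overline y)_++\Big|\int\lambda E\tilde u\Big|+\|E^*\lambda\|_U^2\Big).$$

*Proof* Write $u_h=u_h^\mu$. Strong convexity, (2.10) and (2.12) give
$$\begin{aligned}\alpha\|w-u_h\|_U^2&\le(J_h'(w)-J_h'(u_h),w-u_h)_U\\&=(J_h'(w)-J'(\tilde u),w-u_h)_U+\int\lambda(Su_h-Sw)+\langle\lambda_h^\mu,S_hw-S_hu_h\rangle.\end{aligned}$$
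By (2.2), the first term is at most $C(h+\|w-\tilde u\|_U)\|w-u_h\|_U$. By (2.11) and Lemma 2.3, the third is at most $C\mu+C\max_K(S_hw-\overline y)_+$.

Feasibility at the nodes implies $S_hu_h\le\overline y+Ch^2$ in $\Omega$. The second term therefore equals
$$\int\lambda Eu_h+\int\lambda(S_hu_h-\overline y)+\int\lambda(\overline y-Sw)\le\int\lambda E\tilde u+\|E^*\lambda\|_U\|u_h-\tilde u\|_U+Ch^2.$$
The triangle inequality and Young's inequality finish the proof. □

The choice $w=\tilde u$ is always admissible.

### 3.2 Order preserving control operators

In this subsection Assumption 1.3 holds. Set
$$v:=\alpha^{-1}B^*p,\qquad g:=Bv=\alpha^{-1}Tp,\qquad f:=-\alpha^{-1}Tq.$$
Then $B\tilde u=f-g$ and
$$g\ge0,\qquad\|f\|_{L^\infty(\sigma)}+\|v\|_U+\|g\|_{L^2(\sigma)}\le C. \tag{3.1}$$
The function $g$ is bounded, although not uniformly in $n$. By (2.8), the slack
$$z:=\overline y-S\tilde u=\zeta+\mathcal G(g\sigma),\qquad\zeta:=\overline y-\mathcal G(f\sigma),$$
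is continuous. It satisfies $z\le0$ on $\operatorname{supp}\lambda$. The next lemma says that the slack stays almost nonnegative when the kernel acting on $g$ is truncated.

**Lemma 3.2** *We have $\eta_n\to0$, and for $x\in K$ and $\kappa>0$,*
$$\zeta(x)+\int\min\{G^x,\kappa\}\,g\,d\sigma\ge-\eta_n-C\int(G^x-\kappa)_+\,d\sigma_1. \tag{3.2}$$

*Proof* The supersolution $\min\{G^x,\kappa\}$ is the potential of a measure $\nu_\kappa\ge0$ on the compact set $\{G^x=\kappa\}$. The function $(G^x-\kappa)_+$ has compact support, and $A(G^x-\kappa)_+=\delta_x-\nu_\kappa$. Testing with $1$ shows that $\nu_\kappa$ has mass one. Testing with $\overline y$, and applying Fubini's theorem to the two potentials in $z$, we obtain
$$\zeta(x)+\int\min\{G^x,\kappa\}\,g\,d\sigma=\int z\,d\nu_\kappa+\int(G^x-\kappa)_+\,(A\overline y\,dx-f\,d\sigma).$$
This proves (3.2).

The left side of this identity is at most $z(x)$. Average it over $\kappa\in[\kappa_0,2\kappa_0]$ with $\kappa_0$ large. The averaged measure has density $\kappa_0^{-1}\sum a_{ij}\partial_iG^x\partial_jG^x$ on $\{\kappa_0<G^x<2\kappa_0\}$, which is bounded uniformly in $x\in K$. Since $\|z_-\|_{L^1}=\|\lambda\|_{L^1}/n$, we get
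$$\eta_n\le C(\kappa_0)/n+C\kappa_0^{-2\gamma}.$$
Let first $n$ and then $\kappa_0$ tend to infinity. □

For each $h$ we now fix $n$ so large that
$$\eta_n\le h^2,\qquad\|u-\tilde u\|_U\le h. \tag{3.3}$$

We also need a softer truncation. For $t=C_1h\sqrt\ell$ put
$$\Phi(\kappa):=\kappa(1+t^2\kappa^2)^{-1/2},\qquad\Psi(\kappa):=\kappa-\Phi(\kappa).$$
Then $\Phi\le1/t$ and $\frac14\min\{\kappa,t^2\kappa^3\}\le\Psi(\kappa)\le\min\{\kappa,t^2\kappa^3\}$. By (2.1), (2.5) and (2.6), we can fix $C_1$ so that for $x\in K$,
$$|e^x|\le\Psi(G^x)\ \text{ on }K'\setminus\mathcal B_{Rh}(x),\qquad|e^x|\le C\Psi(G^x)\ \text{ on }K'. \tag{3.4}$$

The function $-\Phi''$ is a probability density on $(0,\infty)$, and $\Phi(G)=-\int_0^\infty\min\{G,\kappa\}\Phi''(\kappa)\,d\kappa$. We use (3.2) once with $\kappa=1/s$, where $s\ge h$, and once averaged against $-\Phi''$. With (2.8) this gives, for $x\in K$,
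$$\zeta(x)+\int\min\{G^x,1/s\}\,g\,d\sigma\ge-Cs^{2\gamma},\qquad\zeta(x)+\int\Phi(G^x)\,g\,d\sigma\ge-C\varepsilon. \tag{3.5}$$
For $x\in\operatorname{supp}\lambda$ we subtract these inequalities from $z(x)\le0$ and find
$$\int(G^x-1/s)_+\,g\,d\sigma\le Cs^{2\gamma},\qquad\int\Psi(G^x)\,g\,d\sigma\le C\varepsilon. \tag{3.6}$$

**Lemma 3.3** *We have $\big|\int\lambda E\tilde u\big|+\|E^*\lambda\|_U^2\le C\varepsilon$.*

*Proof* For $x\in\operatorname{supp}\lambda$, estimates (2.9), (3.1), (3.4) and (3.6) give $|E\tilde u(x)|\le\int|e^x|(|f|+g)\,d\sigma\le C\varepsilon$. This bounds the first term.

Next, $E^*\lambda=B^*e$ with $e=\int e^x\lambda(x)\,dx$. By (2.9), $\|B^*(e1_{\Omega\setminus K'})\|_U\le Ch^2\ell$. On $K'$, (3.4) gives $|e|\le C\tilde p$, where
$$\tilde p:=\int\Psi(G^x)\lambda(x)\,dx,\qquad0\le\tilde p\le p.$$
Because $T$ preserves order,
$$\|B^*(e1_{K'})\|_U^2\le C\int\tilde p\,T\tilde p\,d\sigma\le C\int\tilde p\,Tp\,d\sigma=C\alpha\int\lambda(x)\int\Psi(G^x)\,g\,d\sigma\,dx.$$
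By (3.6), the last expression is at most $C\varepsilon$. □

**Lemma 3.4** *For $x\in K$,*
$$S_h\tilde u(x)-\overline y(x)\le C\varepsilon+\int_{\mathcal B_{Rh}(x)}(1/t-G_h^x)_+\,g\,d\sigma.$$

*Proof* We have
$$\overline y(x)-S_h\tilde u(x)=\zeta(x)+\int G_h^x\,g\,d\sigma+\int e^xf\,d\sigma.$$
By (2.9) and (3.5), this is at least $-C\varepsilon-\int(\Phi(G^x)-G_h^x)_+\,g\,d\sigma$. The integrand vanishes on $K'\setminus\mathcal B_{Rh}(x)$ by (3.4). Outside $K'$ it is at most $|e^x|g$, which contributes $O(h^2\ell)$. On $\mathcal B_{Rh}(x)$ we use $\Phi\le1/t$. □

## 4 A-priori error estimates for specific settings

We now prove Theorem 1.6, beginning with the two cases that have no sign condition.

**Corollary 4.1** *Theorem 1.6 holds in cases (a) and (b).*

*Proof* Here $S:U\to C(\overline\Omega)$ is bounded. Hence $\eta_n\to0$, and (3.3) can again be arranged. By (2.2), $\|E^*\lambda\|_U\le Ch^{1/2}$. Theorem 3.1 with $w=\tilde u$ gives
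$$\|u-u_h^\mu\|_U^2\le C\big(\mu+h+\max_K|E\tilde u|\big),$$
and (a) follows from (2.2).

In case (b) let $s=3-1/\ell$. By (2.1), $\|p\|_{L^s}\le C\ell^{1/2}$, and the Riesz–Thorin theorem gives the same bound for $B\tilde u$. By (2.6) and (2.7),
$$\|e^x\|_{L^{s'}}\le C(h\sqrt\ell)^{2-3/s}\le Ch\sqrt\ell\qquad(x\in K).$$
Hence $\max_K|E\tilde u|\le Ch\ell$. □

**Corollary 4.2** *Theorem 1.6 holds in case (d).*

*Proof* Since $t/h\to\infty$, the integral in Lemma 3.4 vanishes for small $h$. Apply Theorem 3.1 with $w=\tilde u$, together with Lemma 3.3 and (3.3). □

**Corollary 4.3** *Theorem 1.6 holds in case (e).*

*Proof* Assumption 1.3 holds with $T=\mathrm{Id}$, and $g=p/\alpha$. In view of (2.3) and Lemma 3.4, the preceding proof applies once we know that
$$\int_{\mathcal B_{Rh}(x)}g\,d\sigma\le Ch^{1+2\gamma}\qquad(x\in K). \tag{4.1}$$
We may assume $\lambda\ne0$. For $x_0\in\operatorname{supp}\lambda$ we have
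$$\int_{\mathcal B_r(x_0)}g\,d\sigma\le Cr^{1+2\gamma}\qquad(r\ge h). \tag{4.2}$$
For small $r$ this follows from (2.1) and (3.6), with $s$ a large multiple of $r$. For the remaining $r$ it follows from (3.1).

Let $x_0$ be a point of $\operatorname{supp}\lambda$ nearest to $x$, and let $\varrho=|x-x_0|$. If $\varrho\le4Rh$, then (4.2) gives (4.1). If $\varrho\ge\operatorname{dist}(K,\Omega\setminus K')$, then $p\le C$ on $\mathcal B_{Rh}(x)$, which also gives (4.1).

In the remaining case, (2.1) shows that the values of $p$ on $\mathcal B_{\varrho/2}(x)$ are comparable. We may assume that $\mathcal B_{Rh}(x)$ meets $\operatorname{supp}\sigma$, so that $\sigma(\mathcal B_{\varrho/2}(x))\ge c\varrho^{1+2\gamma}$. Now (4.2) with $r=2\varrho$ yields $p\le C$ on $\mathcal B_{\varrho/2}(x)$, and (4.1) follows. □

In case (c) the function $g$ may concentrate where $G_h^x$ is negative. We must therefore remove its peaks, and do so within the range of $B$.

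**Lemma 4.4** *Let Assumption 1.3 hold. Let $v,v_2\in U$ and $M>0$ satisfy $Bv=g_1+Bv_2$ with $0\le g_1\le M/2$. Then there is $v'\in U$ with*
$$0\le Bv'\le M,\qquad\|v'\|_U\le\|v\|_U,\qquad\|v-v'\|_U\le\|v_2\|_U,$$
$$\|(Bv-Bv')_+\|_{L^1(\sigma)}\le\frac{\|T1\|_{L^\infty(\sigma)}}{2M}\|v_2\|_U^2.$$

*Proof* For $j\in\mathbb N$ let $v^j$ minimize
$$\|w-v\|_U^2+j\|(Bw-M)_+\|_{L^2(\sigma)}^2+j\|(-Bw)_+\|_{L^2(\sigma)}^2.$$
Put $\nu_+=j(Bv^j-M)_+$, $\nu_-=j(-Bv^j)_+$ and $\nu=\nu_+-\nu_-$. Then $v-v^j=B^*\nu$, and
$$(v-v^j,v^j)_U=\int\nu\,Bv^j\,d\sigma\ge M\|\nu_+\|_{L^1(\sigma)}.$$
In particular $\|v^j\|_U\le\|v\|_U$. Furthermore,
$$\|v-v^j\|_U^2+M\|\nu_+\|_{L^1(\sigma)}\le\int\nu\,Bv\,d\sigma\le\frac M2\|\nu_+\|_{L^1(\sigma)}+\|v-v^j\|_U\|v_2\|_U.$$
Hence $\|v-v^j\|_U\le\|v_2\|_U$ and $\|\nu_+\|_{L^1(\sigma)}\le\|v_2\|_U^2/(2M)$.

By order preservation, $Bv-Bv^j=T\nu\le T\nu_+$, and $\int T\nu_+\,d\sigma=\int\nu_+T1\,d\sigma$. So $v^j$ satisfies the three norm bounds, and they pass to a weak limit $v'$. Comparison with $w=0$ bounds the penalty terms by $\|v\|_U^2$, which gives $0\le Bv'\le M$. □

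**Corollary 4.5** *Theorem 1.6 holds in case (c).*

*Proof* Let $s=\varepsilon^{1/(1+2\gamma)}\ge h$. Split $p=p_1+p_2$ with $p_1=\int\min\{G^x,1/s\}\lambda(x)\,dx$. Then $g_1=\alpha^{-1}Tp_1$ satisfies $0\le g_1\le M/2$ with $M=C_2/s$ and a suitable constant $C_2$. For $v_2=\alpha^{-1}B^*p_2$, order preservation and (3.6) give
$$\|v_2\|_U^2\le\alpha^{-2}\int p_2\,Tp\,d\sigma\le Cs^{2\gamma}.$$

Take $v'$ from Lemma 4.4, and put $g'=Bv'$ and $w=\tilde u+v-v'$. Then $Bw=f-g'$ and $\|w-\tilde u\|_U^2\le Cs^{2\gamma}$. The control $w$ is admissible in Theorem 3.1, since $\|w\|_U\le\|\tilde u\|_U+2\|v\|_U$ and
$$\int\lambda(\overline y-Sw)=\int\lambda z-\alpha(v,v-v')_U\le0.$$
For $x\in K$, the sign of $g'$, (3.5) and Lemma 4.4 give
$$\begin{aligned}\overline y(x)-Sw(x)&\ge\zeta(x)+\int\min\{G^x,1/s\}\,g'\,d\sigma\\&\ge-Cs^{2\gamma}-s^{-1}\|(g-g')_+\|_{L^1(\sigma)}\ge-Cs^{2\gamma}.\end{aligned}$$
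By (2.9), $|Ew(x)|\le C\varepsilon/s=Cs^{2\gamma}$. Theorem 3.1, Lemma 3.3 and (3.3) now yield $\|u-u_h^\mu\|_U^2\le C(\mu+s^{2\gamma})$. □

A small change in the scheme avoids the loss in case (c). For $L\ge1$ and $y_h\in V_h$, let $M_hy_h\in V_h$ take at each interior node $x_i$ the mean of $y_h$ over $\mathcal B_{Lh}(x_i)$, with $y_h$ extended by zero.

**Corollary 4.6** *Let Assumption 1.3 hold. Replace $S_hw$ by $M_hS_hw$ in the barrier term of (1.2), and leave $J_h$ unchanged. If $L$ is a sufficiently large constant, then (1.3) holds with $\beta=1$.*

*Proof* For $x\in K$ the kernel of $M_hS_h$ is $\tilde G_h^x=\int G_h^{x'}d\pi_x(x')$, where $\pi_x$ is a probability measure on $\mathcal B_{(L+1)h}(x)$ with barycentre $x$. Taylor expansion gives
$$\Big|G^x(\xi)-\int G^{x'}(\xi)\,d\pi_x(x')\Big|\le C_Lh^2|x-\xi|^{-3}\qquad\text{for }|x-\xi|\ge4(L+1)h.$$
So (2.3), (2.5), (2.6) and (2.9) hold for $\tilde G_h^x$, with larger constants. Lemma 2.3 persists after enlarging $K$, by the Hölder continuity of $Sw$ near $\partial\Omega$. Apart from its range lying in $V_h$, these are the only properties of the operator in the barrier term used for Lemma 2.4 and Sect. 3.

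It remains to check Green positivity. Let $R$ be the constant for the original kernel, let $L\ge2R$, let $x_i$ be a node within distance $h$ of $K$, and let $\xi\in K'$. If $|\xi-x_i|\ge2Lh$, then (2.5) gives $\tilde G_h^{x_i}(\xi)\ge c/|\xi-x_i|$. Otherwise (2.3) and (2.5) give
$$\tilde G_h^{x_i}(\xi)\ge\frac c{Lh}-\frac{C}{h}\Big(\frac RL\Big)^3,$$
which is at least $c/(2Lh)$ for large $L$. The proof of Corollary 4.2 now applies. □

## 5 Parameter adjustment

The two terms in (1.3) balance for $\mu\sim(h^\gamma\ell)^{2\beta}$. Omitting logarithms, we obtain the following rules. In the first four rows $\sigma=dx$.

| Control operator | Quasi-uniform family | Order | $\mu(h)$ |
|---|---|---|---|
| bounded | any | $1/4$ | $h^{1/2}$ |
| $T$ bounded on $L^\infty$ | any | $1/2$ | $h$ |
| Assumption 1.3 | any | $2/3$ | $h^{4/3}$ |
| Assumption 1.3 | Green positive, or any with local means | $1$ | $h^2$ |
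| Lipschitz subdomain | any | $1$ | $h^2$ |
| interior Lipschitz surface | any | $1/2$ | $h$ |

Except in the last row, the states converge in $H^1$ with the same order, because $\|Su-S_hu_h^\mu\|_{H^1}\le C(h+\|u-u_h^\mu\|_U)$.

Subtracting (2.10) for the parameters $\mu$ and $0$, and using (2.11) and feasibility, we get
$$\alpha\|u_h^\mu-u_h^0\|_U^2\le\langle\lambda_h^\mu-\lambda_h^0,\,S_hu_h^0-S_hu_h^\mu\rangle\le C\mu. \tag{5.1}$$
It therefore suffices to prove Theorem 1.7(a) and (c) for $\mu=0$. That theorem shows that in the first four rows a smaller $\mu$ cannot improve the worst-case order of (1.2).

## 6 Examples

Let $A=-\Delta$ and $\sigma=dx$. After a translation and a dilation, which only rescale the data, we may assume $\overline{\mathcal B_2}\subset\Omega$. We take $\alpha=1$ and fix $\chi\in C_c^\infty(\mathcal B_2)$ with $0\le\chi\le1$ and $\chi=1$ on $\mathcal B_1$.

In each example $\lambda$ now denotes an exact multiplier of (1.1). We write $u_h=u_h^0$, $\lambda_h=\lambda_h^0$ and $d=u_h-u$. Subtracting the stationarity conditions gives
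$$|\langle\lambda,Sw\rangle-\langle\lambda_h,S_hw\rangle|\le C(\|d\|_U+h)\|w\|_U\qquad(w\in U). \tag{6.1}$$
In every example the origin is the only contact point. By Theorem 1.6(a) and (2.2), the discrete states converge uniformly, so the active nodes tend to $0$. Applying (6.1) to a fixed $w$ with $Sw(0)\ne0$ then shows that
$$\|\lambda_h\|_{\mathcal M}\to\|\lambda\|_{\mathcal M}. \tag{6.2}$$

### 6.1 The order 1/4

Let $R_h$ be the Ritz projection. Given $h$, put $t^2=h^{1/2}/\ell$ and choose a node $x_*$ within distance $h$ of $(t,0,0)$. Let $\varphi_*$ be its basis function.

For each face containing $x_*$, take a smooth bump with values in $[0,\frac12]$ and mean $\frac13$ on that face. We choose the supports pairwise disjoint, inside the patch of $x_*$, and meeting no other face. By shape regularity this can be done so that the sum $\psi$ satisfies $\|\psi\|_{H^2}\le Ch^{-1/2}$. The functions $\psi$ and $\varphi_*$ have equal means on all faces, so their gradients have equal means on all elements. Hence $R_h\psi=\varphi_*$.

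For a rapidly decreasing sequence $h_j$ define
$$y_1=\chi+\tfrac32\sum_jt_j^2\psi_j,\qquad y_2(x)=(x\cdot\mathbf e_1)\chi(x),\qquad\overline y=1+|x|^2,\qquad Bw=-w_1\Delta y_1-w_2\Delta y_2.$$
The $j$th summand has $H^2$-norm at most $C/\ell_j$. We require the following of the sequence:

- the patches are disjoint and lie in $\mathcal B_1\setminus\{0\}$;
- $\frac34t_j^2\le\frac45|x|^2$ on the $j$th patch;
- $\sum_{m>j}1/\ell_m=o(1/\ell_j)$;
- on the $j$th mesh, the Ritz error of $\chi+\frac32\sum_{m<j}t_m^2\psi_m$ is $o(t_j^2)$ on $\mathcal B_1$.

The last requirement can be met by (2.4), since this function is smooth and is fixed before $h_j$ is chosen.

Now $y_1\in H^2$, $y_1(0)=1$ and $\overline y-y_1\ge|x|^2/5$. Choose $y_0$ with $\int(y_1-y_0)y_1=-2$ and $\int(y_1-y_0)y_2=0$. Then $u=(1,0)$ is optimal with multiplier $\delta_0$, and $\hat u=0$ is a Slater point. For $h=h_j$, our requirements and (2.2) give
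$$R_hy_1=y_1+\tfrac32t^2(\varphi_*-\psi)+o(t^2),\qquad R_hy_2=x\cdot\mathbf e_1+o(t^2)\qquad\text{on }\mathcal B_1.$$

Suppose that $|d|=o(t)$ along a subsequence. At nodes $x\in\mathcal B_1$ the discrete slack $z_h=\overline y-S_hu_h$ then satisfies
$$z_h(x)+d_1=\overline y(x)-R_hy_1(x)+o(t)(|x|+t).$$
At $x_*$ the right side is $-t^2/2+o(t^2)$. At every other node it is at least $|x|^2/5-o(t)(|x|+t)\ge-o(t^2)$. So only $x_*$ can be active. By (6.2), the left side of (6.1) with $w=(0,1)$ equals $(1+o(1))t$, while the right side is $o(t)$.

This contradiction shows that $|d|\ge ct\ge ch^{1/4}/\ell$ for large $j$, which proves Theorem 1.7(a).

### 6.2 The orders 1/2 and 1

The remaining examples share one adjoint state. Let $P=\chi/|x|$, so that $-\Delta P=4\pi\delta_0+\phi$ with $\phi\in C_c^\infty(\Omega)$.

**Lemma 6.1** *Let $B^*G^0\ne0$, $u=-B^*P$ and $y=Su$. Suppose that $y(x)\le y(0)+\mathbf a\cdot x+C_0|x|^2$ in $\Omega$ for some $\mathbf a\in\mathbb R^3$ and $C_0\ge0$. Put*
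$$y_0=y-\phi,\qquad\overline y=y(0)+\mathbf a\cdot x+(C_0+1)|x|^2.$$
*Then Assumption 1.2 holds, and $u$ solves (1.1) with multiplier $4\pi\delta_0$.*

*Proof* We have $\overline y-y\ge|x|^2$, with contact at $0$, and $(J'(u),w)_U=-4\pi Sw(0)$. So $u$ is optimal. The function $SB^*G^0$ is continuous and positive at $0$. Hence $u-\epsilon B^*G^0$ is a Slater point for small $\epsilon>0$. □

By (2.3) and Lemma 2.4, for all $\mu\in[0,1]$,
$$u_h^\mu=-B^*p_h\qquad\text{with}\qquad\|p_h\|_{L^\infty}\le C/h. \tag{6.3}$$

*Proof of Theorem 1.7(b)* Let $U=L^2(\Omega)$ and
$$Bw(x)=(\chi w)(x)-2(\chi w)(2x),\qquad B^*v(x)=\chi(x)\big(v(x)-\tfrac14v(x/2)\big).$$
Both operators are bounded on $L^\infty$, and indeed on every Sobolev space $W^{m,s}$. On $\mathcal B_1$ we have $u=-1/(2|x|)$, so $Bu=0$ on $\mathcal B_{1/2}$. Thus $y$ is smooth near $0$, and Lemma 6.1 applies. By (6.3), $|u-u_h^\mu|\ge1/(4|x|)$ on a ball $\mathcal B_{ch}$. Integration gives the lower bound $ch^{1/2}$. □

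In this example $Bu$ is smooth. So boundedness of the optimal source alone does not give first order.

*Proof of Theorem 1.7(d)* Let
$$\Sigma_t=\{t<|x|<t+t^2\},\qquad\omega_0=\bigcup_{j\ge4}\Sigma_{2^{-j}},\qquad g_0=1_{\omega_0}/|x|.$$
Since $|\Sigma_t\cap\mathcal B_r(x)|\le Ct^2r^2$, we have
$$\int_{\mathcal B_r(x)}g_0\le Cr^2(|x|+r). \tag{6.4}$$
Let $\mathcal N$ denote the Newton potential. As $g_0$ is radial and $\int_{\mathcal B_r}g_0\le Cr^3$, we get $|\mathcal Ng_0(x)-\mathcal Ng_0(0)|\le C|x|^2$. For any $g$ supported in $\mathcal B_1$, the difference $\mathcal Ng-\mathcal Gg$ is harmonic in $\Omega$ and bounded by $C\|g\|_{L^1}$. So Lemma 6.1 applies to control on $\omega_0$.

Choose a dyadic $t$ comparable to a sufficiently small multiple of $h$. By (6.3), $|u-u_h^\mu|\ge1/(4t)$ on $\Sigma_t$. Since $|\Sigma_t|\ge4\pi t^4$, the error is at least $ch$. □

### 6.3 The order 2/3

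*Proof of Theorem 1.7(c)* We add to $\omega_0$ many small balls, placed where the discrete Green's function is negative.

**Step 1: the control set.** Given a small $h$, choose a dyadic $t$ with
$$t^3\ell\le h^2<8t^3\ell,$$
and let $N=\lceil t^4/(h^3\ell)\rceil$. As $h\to0$, both $N$ and $tN^{-1/3}/h$ tend to infinity.

By (2.3) and an inverse estimate, $|\nabla G_h^x|\le Ch^{-2}$. Green negativity therefore provides nodes $x_1,\dots,x_N$ and balls $D_1,\dots,D_N$ of radius $ch$ in the annulus $\{\frac54t<|x|<\frac74t\}$ such that
$$G_h^{x_i}\le-c/h\ \text{ on }D_i,\qquad D_i\subset\mathcal B_{Ch}(x_i),\qquad|x_i-x_{i'}|\ge ctN^{-1/3}\ \ (i\ne i').$$
A packing argument gives, for every $i$ and every $\xi$,
$$\sum_{i'\ne i}\frac1{|x_i-x_{i'}|}\le\frac{CN}t,\qquad\sum_{i'}\frac1{|\xi-x_{i'}|+h}\le C\Big(\frac1h+\frac Nt\Big). \tag{6.5}$$

Carry this out for a sequence $h_j$ with $h_1$ small and $t_{j+1}\le t_j^3$. Then $\sum1/\ell_j<\infty$. Let $\omega_j$ be the union of the balls of stage $j$, and put
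$$\omega=\bigcup_{j\ge0}\omega_j,\qquad g_j=1_{\omega_j}/|x|,\qquad g=\sum_{j\ge0}g_j.$$
For $j\ge1$ we have $|\omega_j|\le Ct_j^4/\ell_j$ and $\|g_j\|_{L^1}\le Ct_j^3/\ell_j$. Also $|\omega\cap\mathcal B_r|\le Cr^4$ for all $r$.

**Step 2: the exact solution.** Let $\Lambda_j$ be the first order Taylor polynomial of $\mathcal Ng_j$ at $0$. For $j\ge1$,
$$|\mathcal Ng_j-\Lambda_j|\le C|x|^2/\ell_j\ \text{ if }|x|\le t_j,\qquad|\Lambda_j|\le C|x|^2/\ell_j\ \text{ if }|x|>t_j.$$
Summing over $j$, we find a vector $\mathbf a$ such that $y=-\mathcal Gg$ satisfies
$$y(x)=y(0)+\mathbf a\cdot x-\sum_{j\ge1:\ t_j<|x|}\mathcal Ng_j(x)+O(|x|^2). \tag{6.6}$$
Since $\mathcal Ng_j\ge0$, Lemma 6.1 applies to control on $\omega$. We fix the resulting problem. From now on $h=h_j$ and $t=t_j$, with $j\to\infty$.

**Step 3: the discrete slack of the exact control.** Let
$$Z(x):=\overline y(x)-S_hu(x)=\overline y(x)-y(x)-\int e^xg.$$
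For $|x|\le2t$ we claim that $\int|e^x|(g-g_j)=o(t^2)$. By (2.6) and (6.4), the function $g_0$ contributes at most $C(th\sqrt\ell+h^2\ell^2)$. The stages $1\le m<j$ contribute at most $Ch^2\ell\sum_m1/\ell_m$. The stages $m>j$ have total $L^2$-norm $O(t^3)$, and $\|e^x\|_{L^2}\le C$. This proves the claim.

For $|x|\le\frac98t$ we also have $\int|e^x|g_j\le Ch^2\ell$. Therefore
$$Z(x)\ge-t^2\qquad\text{for }|x|\le\tfrac98t. \tag{6.7}$$
At the nodes $x_i$, (6.6) gives $\overline y-y-\mathcal Gg_j=O(t^2)$. With (2.6) and (6.5) we conclude that
$$Z(x_i)\le Ct^2+\int G_h^{x_i}g_j\le Ct^2-c\,\frac{h^2}t+C\,\frac{h^3}t\cdot\frac Nt\le-ct^2\ell. \tag{6.8}$$

**Step 4: suppose that a node $x$ with $|x|\le\frac98t$ is active.** Put $F=N^{-1}\sum_iG_h^{x_i}-G_h^x$. The slack of $u_h$ is $Z-S_hd$. It vanishes at $x$ and is nonnegative at each $x_i$. Hence (6.7) and (6.8) imply
$$ct^2\ell\le\|F\|_{L^2(\omega)}\|d\|_U.$$
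We estimate $\int F^2$ on four parts of $\omega$, using (2.6).

- On $\omega\setminus\mathcal B_{4t}$, the bound $|\nabla_xG^x(\xi)|\le C|x-\xi|^{-2}$ gives $|F(\xi)|\le Ct|\xi|^{-2}$. This part contributes at most $Ct^2\ell$.
- The set $\omega_0\cap\mathcal B_{4t}$ meets each ball of radius $r$ in volume at most $Ct^2r^2$. It also contributes at most $Ct^2\ell$.
- On $\omega_j$, (6.5) gives $|F|\le C(1/(Nh)+1/t)\le C\ell^2/t$. The contribution is at most $Ct^2\ell^3$.
- The later stages contribute at most $Ch^{-2}t^{12}$.

Thus $\|F\|_{L^2(\omega)}\le Ct\ell^{3/2}$, and $\|d\|_U\ge ct\ell^{-1/2}$.

**Step 5: suppose that no such node is active.** Then $\lambda_h$ is supported in $\{\frac98t<|x|<1\}$. Let $w=t^{-1}1_{\Sigma_t}$, so that $\|w\|_U\le Ct$. Newton's theorem gives
$$Sw(0)=(1+o(1))t^2,\qquad Sw(x)\le\big(\tfrac89+o(1)\big)t^2\quad\text{for }|x|>\tfrac98t.$$
Since $\int_{\mathcal B_r(x)}w\le Ctr^2$, estimate (2.6) yields $|Ew|\le Cth\sqrt\ell=o(t^2)$ on $\mathcal B_1$. By (6.2), the left side of (6.1) is at least $(4\pi/9-o(1))t^2$. As $h=o(t)$, we obtain $\|d\|_U\ge ct$.

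In both cases $\|d\|_U\ge ct\ell^{-1/2}\ge ch^{2/3}/\ell$. □

The last assertion of Theorem 1.7 is the following lemma.

**Lemma 6.2** *On a suitable parallelepiped there is a quasi-uniform family that is Green negative for the Laplacian.*

*Proof* Let $Q$ be the tetrahedron with vertices $v_{1,2}=(\pm8,0,1)$ and $v_{3,4}=(0,\pm1,-1)$. For $0<\theta<1/3$ put $w_i=-\theta v_i$. Choose one of $v_i,w_i$ for each $i$, with at least one $w_i$. The resulting 15 tetrahedra form a triangulation $\mathcal Q_\theta$ of $Q$ without new boundary vertices. It is a Schlegel diagram of the four-dimensional cross-polytope. An element with one, two, three or four vertices $w_i$ has relative volume
$$\frac{1-3\theta}4,\qquad\frac{\theta(1-\theta)}2,\qquad\frac{\theta^2(3-\theta)}4,\qquad\theta^3,$$
respectively.

Let $\varphi_1,\dots,\varphi_4$ be the basis functions of the nodes $w_i$. Write their stiffness matrix as $\mathsf A=\mathsf D+\mathsf O$, with diagonal part $\mathsf D$. Let $\theta\ge1/4$, and consider an element containing both $w_1$ and $w_2$.

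The other two vertices of this element have first coordinate zero, so $|\nabla(\varphi_2-\varphi_1)|=1/(8\theta)\le1/2$. The sum $\varphi_1+\varphi_2$ does not depend on the first coordinate, and in the other two coordinates it rises from $0$ to $1$ over a distance less than $\sqrt2$. Hence
$$4\nabla\varphi_1\cdot\nabla\varphi_2\ge\tfrac12-\tfrac14,$$
and $\mathsf O_{12}\ge c>0$ uniformly in $\theta\in[1/4,1/3)$.

As $\theta\uparrow1/3$, only the elements with a single vertex $w_i$ degenerate. So the diagonal entries of $\mathsf D$ tend to infinity, while $\mathsf O$ stays bounded. Therefore
$$(\mathsf A^{-1})_{12}=\frac{-\mathsf O_{12}+(\mathsf O\mathsf A^{-1}\mathsf O)_{12}}{\mathsf D_{11}\mathsf D_{22}}=:-c_0<0$$
for $\theta$ close to $1/3$. Fix such a $\theta$.

Map the uniform Kuhn triangulations of a cube affinely, so that one element in each cell is a translate of $\varrho Q$, where $\varrho\to0$ is the scale. Subdivide each of these elements by $\mathcal Q_\vartheta$, with $\vartheta\le1/4$ to be chosen, and call the resulting space $V'$.

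Every node of this mesh belongs to an element of volume at least $c\varrho^3$, independently of $\vartheta$. Hence
$$\|v\|_{L^\infty}\le C\varrho^{-1/2}\|v\|_{L^6}\le C\varrho^{-1/2}\|\nabla v\|_{L^2}\qquad(v\in V').$$
So the discrete Green's function of $V'$ is bounded by $C/\varrho$, with $C$ independent of $\vartheta$.

Finally, subdivide each central element, which is congruent to $\vartheta\varrho Q$, by $\mathcal Q_\theta$. The new basis functions are supported in single elements of the previous mesh, so they are orthogonal to $V'$ in the Dirichlet form. The discrete Green's function of the final space is therefore that of $V'$ plus the local ones. At the copies of $w_1$ and $w_2$ in any cell, its value is at most
$$\frac C\varrho-\frac{c_0}{\vartheta\varrho}.$$
For a small fixed $\vartheta$ this is below $-1/\varrho$. All elements are translates of finitely many tetrahedra scaled by $\varrho$, so the family is quasi-uniform. □
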